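# CODIMENSION DETERMINES THE PROXIMAL COMPLEXITY OF DETERMINISTIC DESCENT ON HIGH-DIMENSIONAL MANIFOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the minimization of a smooth function plus a convex Lipschitz regularizer over a compact embedded manifold of codimension $p$. The task is to find an $\varepsilon$-critical point, in the tangent-model sense, whose objective value is at most the initial one. We count only calls to an oracle that returns a proximal point of the regularizer and its value. With the reach, the Lipschitz constants and the initial gap normalized, we prove that the optimal deterministic count for small $\varepsilon$ is
$$\Theta\big(\varepsilon^{-2}\min\{p,\varepsilon^{-1}\}\big)$$
on every such manifold of dimension at least $\varepsilon^{-2}\min\{p,\varepsilon^{-1}\}^2$. The constants are absolute, and the upper bound needs no condition on the dimension. In high dimension, the $O(\varepsilon^{-3})$ bound of inexact tangent-space proximal methods is therefore optimal for this task exactly when $p\gtrsim\varepsilon^{-1}$. Below that threshold, the optimum is attained by a dual cutting-plane method that keeps its cuts across retractions. If the tangent-bundle lift of the objective has the Kurdyka–Łojasiewicz property, the same method uses $O(p\varepsilon^{-1})$ calls, with an instance-dependent constant.

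## 1 INTRODUCTION

Sparse estimation under normalization or orthogonality constraints leads to the composite problem
$$\min_{x\in\mathcal M}\ \Phi(x):=F(x)+R(x),\tag{1}$$
where $\mathcal M\subseteq\mathbb R^d$ is a compact submanifold of codimension $p$, $F$ is smooth, and $R$ is convex and Lipschitz. Methods of ManPG type (Chen et al., 2020) solve a proximal subproblem on the tangent space and then retract. They need $O(\varepsilon^{-2})$ retractions, but each subproblem may take many evaluations of the ambient proximal map of $R$.

Three lines of work bear on this inner cost.

**Inexact tangent solves.** Jiang et al. (2025) and Zhang (2026) apply accelerated methods to the dual subproblem and obtain $O(\varepsilon^{-3})$ proximal evaluations in total. Anonymous (2026) proves this bound for the method iRPMS along every shuffling trajectory. Under a Kurdyka–Łojasiewicz (KL) assumption, that paper obtains $O(\varepsilon^{-1})$ retractions and $O(\varepsilon^{-(1+r/2)})$ proximal evaluations, where $r>2$. Si et al. (2026) reach a weaker KKT criterion in $O(\varepsilon^{-2})$ iterations under a compatibility condition on $(\mathcal M,R)$.

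**Cutting planes on multipliers.** Xu (2020) and Zuo et al. (2026) search for multipliers by cutting planes when there are few constraints. The dual of the tangent subproblem has $p$ variables. Restarting the center-of-gravity method at each iterate thus costs $O(p\log\varepsilon^{-1})$ evaluations per retraction.

**Oracle lower bounds.** Woodworth & Srebro (2016) treat convex sums with proximal oracles. Carmon et al. (2020) treat smooth nonconvex functions, and Li & Pan (2026) treat weakly convex ones. The closest results are the dimension-free $\Omega(\varepsilon^{-3})$ gradient bounds for nonconvex–concave minimax problems (Pan et al., 2026; Wu et al., 2026; Zhang et al., 2026). The last of these gives every stage of its construction a new block of dual coordinates. For (1), such a design would need a codimension as large as the lower bound itself.

Table 1: Bounds for an $\varepsilon$-critical point. The finite-sum size is fixed for iRPMS. Constants in the last column depend on the instance.

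| Method | #Retr | #prox | #prox under KL |
|---|---|---|---|
| iRPMS-AR (Anonymous, 2026) | $O(\varepsilon^{-2})$ | $O(\varepsilon^{-3})$ | $O(\varepsilon^{-(1+r/2)})$, $r>2$ |
| Restarted cutting planes | $O(\varepsilon^{-2})$ | $O(p\varepsilon^{-2}\log\varepsilon^{-1})$ | – |
| Algorithm 1 | $O(\varepsilon^{-2})$ | $O(p\varepsilon^{-2})$ | $O(p\varepsilon^{-1})$ |
| Any deterministic descent method, high dimension | – | $\Omega(\varepsilon^{-2}\min\{p,\varepsilon^{-1}\})$ | – |

**Gap and objective of this paper.** Successive subproblems are close to each other, and they all have only $p$ multipliers. A method might therefore pay for the multipliers once and then track them cheaply. The hardness of a single subproblem does not exclude this. We determine how much such reuse can save.

**Main contributions.** All results use the normalization of Assumption 2.1.

*First, an amortized inner solver.* Algorithm 1 performs $K$ retractions with $O(p(K+\log\varepsilon^{-1}))$ oracle calls. For fixed $p$, this brings the proximal counts of Anonymous (2026) down to the order of the retraction counts, with or without the KL assumption.

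*Second, a matching lower bound on every manifold of large dimension.* Every deterministic method needs $\Omega(\varepsilon^{-2}\min\{p,\varepsilon^{-1}\})$ calls to find an $\varepsilon$-critical point no worse than its starting point. This holds even if $F$ is known and the proximal parameters are arbitrary. The construction reuses the same normal directions in all of its $\Theta(\varepsilon^{-2})$ stages.

*Third, the role of descent.* If the output may be worse than the starting point, then $O(\varepsilon^{-2})$ calls suffice in every codimension, provided that $\Phi$ has oscillation $O(1)$ on $\mathcal M$. The lower bound therefore needs its restriction on the objective value.

Section 2 fixes the model, Section 3 describes the algorithm, and Section 4 states the results. The proofs are in the appendices.

## 2 SETUP AND BASIC FACTS

Write $T_x$ and $N_x$ for the tangent and normal spaces of $\mathcal M$ at $x$, and $\mathrm P$ for orthogonal projections. Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

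**Assumption 2.1 (Normalized data).**

(i) $\mathcal M$ is a compact smooth embedded submanifold without boundary, of codimension $p\ge1$ and reach at least one. The last condition means that $\|\mathrm P_{N_x}(y-x)\|\le\frac12\|y-x\|^2$ for all $x,y\in\mathcal M$.

(ii) $\nabla F$ is 1-Lipschitz on $\mathbb R^d$, and $\|\nabla F\|\le1$ on $\mathcal M$.

(iii) $R:\mathbb R^d\to\mathbb R$ is convex and 1-Lipschitz.

(iv) The starting point $x^0\in\mathcal M$ satisfies $\Phi(x^0)-\min_{\mathcal M}\Phi\le1$.

Every compact submanifold satisfies the reach condition after rescaling. Stiefel manifolds, including unit spheres, satisfy it as they stand, because $\mathrm P_{N_X}(Y-X)=-\frac12X(Y-X)^\top(Y-X)$.

Following Zhang (2026) and Anonymous (2026), a point $x\in\mathcal M$ is *$\varepsilon$-critical* if some $\eta\in T_x$ satisfies
$$\Theta(x,\eta)^2:=\operatorname{dist}^2\big(0,\nabla F(x+\eta)+\partial R(x+\eta)+N_x\big)+\|\eta\|^2\le\varepsilon^2 .$$

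An algorithm knows $\mathcal M$, $F$, $x^0$ and $\varepsilon$. It accesses $R$ through *calls* $(z,\alpha)\in\mathbb R^d\times[0,\infty)$, which return $y=\operatorname{prox}_{\alpha R}(z)$ and $R(y)$. For $\alpha=0$ we set $y=z$. All other computation is free.

Let $\mathcal Q(\mathcal M,x^0,\varepsilon)$ be the least number of calls within which some deterministic algorithm returns an $\varepsilon$-critical $x$ with $\Phi(x)\le\Phi(x^0)$, for all $F$ and $R$ satisfying Assumption 2.1.

## 3 THE CUTTING-PLANE FRAMEWORK

### 3.1 The dual gap of the tangent step

For a convex 1-Lipschitz function $S$, a point $x\in\mathcal M$ and a multiplier $\lambda\in N_x$, define
$$\ell_{S,x}(w):=S(x)-S(x+w)-\langle\nabla F(x),w\rangle-2\|w\|^2,$$
$$G_{S,x}(\lambda):=\max_{w\in\mathbb R^d}\{\ell_{S,x}(w)-\langle\lambda,w\rangle\}.$$
The maximizer is $w=\operatorname{prox}_{S/4}\big(x-\tfrac14(\nabla F(x)+\lambda)\big)-x$. The function $G_{S,x}$ is convex, and its gradient $-\mathrm P_{N_x}w$ is $\frac14$-Lipschitz. Fenchel duality gives
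$$\delta_S(x):=\max_{\eta\in T_x}\ell_{S,x}(\eta)=\min_{\lambda\in N_x}G_{S,x}(\lambda).\tag{2}$$
For $S=R$, the maximizer in (2) is the ManPG step with stepsize $1/4$. Once $R(x)$ is known, one call evaluates $G_{R,x}$ and its gradient.

### 3.2 The update

Given a finite set $\mathcal Y=\{y_i\}$ on which $R$ is known, put
$$S(y):=\min\Big\{\sum_i\theta_iR(y_i)+\Big\|y-\sum_i\theta_iy_i\Big\|:\ \theta\ge0,\ \sum_i\theta_i=1\Big\}.\tag{3}$$
This model is convex and 1-Lipschitz, and $S\ge R$ with equality on $\mathcal Y$. If $x\in\mathcal Y$, then $\ell_{S,x}\le\ell_{R,x}$ and $G_{S,x}\le G_{R,x}$, and enlarging $\mathcal Y$ can only increase $G_{S,x}$. The cuts are stored as primal points, so they remain valid when the normal space moves.

**Algorithm 1.** Set $x=x^0$, $\mathcal Y=\{x^0\}$ and $\tau=1/4$, and evaluate $R(x^0)$. While $\tau>\varepsilon^2/26$, form $S$ by (3) and do one of the following.

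1. *Step.* If $\delta_S(x)\ge\tau/2$, let $\eta$ be the maximizer in (2). Replace $x$ by $\operatorname{Exp}_x(\eta)$, evaluate $R$ there, and add the new point to $\mathcal Y$. Replace $\tau$ by $\min\{16\tau,1/4\}$.
2. *Probe.* Otherwise let $\lambda$ be the centroid of $\Lambda:=\{G_{S,x}\le\tau\}\subseteq N_x$. Evaluate $G_{R,x}(\lambda)$ and add the resulting proximal point to $\mathcal Y$. If $G_{R,x}(\lambda)\le\tau$, halve $\tau$.

Return $x$.

The algorithm uses one full gradient per step, which for a finite sum is one pass over the data. Unlike iRPMS, it uses values of $R$. We make no claim about the arithmetic cost of its centroids.

## 4 MAIN THEORETICAL RESULTS

### 4.1 Amortized and KL complexity

**Theorem 4.1 (Amortized cost).** *Suppose Assumption 2.1 holds and $0<\varepsilon\le1/2$. Algorithm 1 returns an $\varepsilon$-critical point $x$ with $\Phi(x)\le\Phi(x^0)$. It takes $K\le52\varepsilon^{-2}$ steps and makes at most $Cp(K+\log\varepsilon^{-1})$ calls.*

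The proof, in Appendix B.1, shows that a step enlarges the volume of $\Lambda$ by a factor of at most $C^p$, however small $\tau$ is. Then $O(p)$ cuts undo the enlargement.

For the next result, let $\Phi_0(x,\eta):=\Phi(x+\eta)+\iota_{T\mathcal M}(x,\eta)$ be the lift used by Anonymous (2026). The iterates of Algorithm 1 depend on $\varepsilon$ only through the stopping test. Let $x^0,x^1,\dots$ be the iterates obtained without that test.

**Theorem 4.2 (KL complexity).** *Suppose Assumption 2.1 holds and $\Phi_0$ is KL at $(\bar x,0)$ for every cluster point $\bar x$ of $(x^t)$. Then $(x^t)$ has finite length, and Algorithm 1 makes $O(p\varepsilon^{-1})$ calls. If the KL exponent at these points is $1/2$, it makes $O(p\log\varepsilon^{-1})$ calls. The constants depend on the instance.*

### 4.2 The lower bound

Put $p_\varepsilon:=\min\{p,\varepsilon^{-1}\}$.

**Theorem 4.3 (Lower bound on every manifold).** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, let $\mathcal M$ satisfy Assumption 2.1(i) with $\dim\mathcal M\ge p_\varepsilon^2\varepsilon^{-2}$, and let $x^0\in\mathcal M$. There is a function $F$, depending only on $x^0$, such that for every deterministic algorithm some $R$ satisfies Assumption 2.1 and one of the following holds.*

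*(i) The algorithm makes more than $c\,p_\varepsilon\varepsilon^{-2}$ calls.*

*(ii) Neither its output nor any of its query points is an $\varepsilon$-critical point with $\Phi\le\Phi(x^0)+c$.*

The instance, built in Appendices C and D, has $\Theta(\varepsilon^{-2})$ stages. Each stage offers one tangent descent direction and $\Theta(p_\varepsilon)$ *decoys*. A decoy needs a shorter tangent displacement, but it leaves the manifold along a signed normal coordinate. At each call, the adversary commits to the decoy that minimizes the proximal objective. A rounding argument shows that no mixture of later directions does better, whatever the proximal parameter.

**Corollary 4.4 (Optimal complexity).** *Under the hypotheses of Theorem 4.3,*
$$c\,p_\varepsilon\varepsilon^{-2}\le\mathcal Q(\mathcal M,x^0,\varepsilon)\le C\,p_\varepsilon\varepsilon^{-2}.$$
*The upper bound holds without the condition on $\dim\mathcal M$.*

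In sufficiently large dimension, the complexity is thus $\Theta(\varepsilon^{-2})$ on the sphere and $\Theta(\varepsilon^{-2}\min\{k^2,\varepsilon^{-1}\})$ on the Stiefel manifold of $k$-frames.

*Remark 4.5 (Comparison with pathwise guarantees).* A guarantee that holds for every sequence of permutations holds for a fixed one, and the method is then deterministic. Take all components of the finite sum equal to $F$. Theorem 4.3 then applies to every estimator, momentum rule, inner solver and warm start, provided that the certified point has $\Phi\le\Phi(x^0)+c$. It also covers best-iterate guarantees, since each iterate can be submitted as a query at the cost of one call.

### 4.3 Scope

**Proposition 4.6 (Criticality without descent).** *Under Assumption 2.1, a deterministic algorithm finds an $\varepsilon$-critical point with at most $1+52\varepsilon^{-2}(\max_{\mathcal M}\Phi-\Phi(x^0))$ calls.*

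The algorithm goes uphill. It rests on the known fact that subgradient steps decrease an upper-$C^2$ function such as $-\Phi$; see Kanzow & Lehmann (2026).

Theorem 4.3 does not cover randomized methods that succeed only in expectation or with high probability. It also does not cover the limit $\varepsilon\to0$ on a manifold of fixed dimension.

## A GEOMETRY AND AUXILIARY ESTIMATES

Applying Assumption 2.1(i) along geodesics gives $\|\mathrm{II}(u,u)\|\le\|u\|^2$ for the second fundamental form. Hence the shape operator $A_\lambda$ has norm at most $\|\lambda\|$. For $x'=\operatorname{Exp}_x(\eta)$, let $Q:N_x\to N_{x'}$ be normal parallel transport along the geodesic. It is a linear isometry, and integration gives
$$\|x'-x\|\le\|\eta\|,\qquad\|x'-x-\eta\|\le\tfrac12\|\eta\|^2,\qquad\|Q\lambda-\lambda\|\le\|\eta\|\|\lambda\|.\tag{4}$$

**Lemma A.1 (Tangent-model estimates).** *Let $S$ be convex and 1-Lipschitz.*

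*(i) The maximizer $\eta$ in (2) satisfies $2\|\eta\|^2\le\delta_S(x)\le1/2$.*

*(ii) If $G_{S,x}(\lambda)\le1/2$, then $\|\lambda\|\le4$.*

*(iii) If $\delta_R(x)\le\varepsilon^2/13$, then $x$ is $\varepsilon$-critical.*

*(iv) Every $\eta\in T_x$ satisfies $\ell_{R,x}(\eta)\le\Phi(x)-\Phi(\operatorname{Exp}_x\eta)\le\ell_{R,x}(\eta)+\frac72\|\eta\|^2$.*

*Proof.* The function $\ell_{S,x}$ is 4-strongly concave and satisfies $|\ell_{S,x}(w)+2\|w\|^2|\le2\|w\|$. This gives (i). It also gives $G_{S,x}(\lambda)\ge(\|\lambda\|-2)_+^2/8$, and hence (ii).

The exact step $\hat\eta$ satisfies $0\in\nabla F(x)+4\hat\eta+\partial R(x+\hat\eta)+N_x$. Thus $\Theta(x,\hat\eta)^2\le26\|\hat\eta\|^2\le13\delta_R(x)$, which gives (iii).

By (4), $\Phi(\operatorname{Exp}_x\eta)$ differs from $F(x)+\langle\nabla F(x),\eta\rangle+R(x+\eta)$ by at most $\frac32\|\eta\|^2$. This gives (iv). □

**Lemma A.2 (Transport of the dual gap).** *Let $x'=\operatorname{Exp}_x(\eta)$, let $\lambda\in N_x$ with $\|\lambda\|\le4$, and put $\lambda'=Q\lambda$. If $S$ is convex, 1-Lipschitz and equal to $R$ at $x$ and $x'$, then*
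$$G_{S,x}(\lambda)\le4G_{S,x'}(\lambda')+\Phi(x)-\Phi(x')+17\|\eta\|^2.$$
*The same inequality holds with $(x,\lambda)$ and $(x',\lambda')$ exchanged.*

*Proof.* Put $g=\nabla F(x)+\lambda$ and $g'=\nabla F(x')+\lambda'$, so that $\|g-g'\|\le5\|\eta\|$. For $y\in\mathbb R^d$ and $w=y-x'$, Assumption 2.1 and Young's inequality give
$$\begin{aligned}
S(x)-\langle g,x'-x\rangle&\le S(x')+\Phi(x)-\Phi(x')+\tfrac52\|\eta\|^2,\\
-\langle g,w\rangle&\le-\langle g',w\rangle+\tfrac12\|w\|^2+\tfrac{25}2\|\eta\|^2,\\
-2\|y-x\|^2&\le-\|w\|^2+2\|\eta\|^2 .
\end{aligned}$$
Add these inequalities and subtract $S(y)$. By convexity,
$$S(x')-S(x'+w)-\langle g',w\rangle-\tfrac12\|w\|^2\le4\big(\ell_{S,x'}(w/4)-\langle\lambda',w/4\rangle\big)\le4G_{S,x'}(\lambda').$$
Maximizing over $y$ proves the claim. The argument is symmetric in the two points. □

**Lemma A.3 (Graph chart).** *Let $x^0=0$, and write points as $(s,b)\in T_0\times N_0$. There is a smooth map $h:T_0\to N_0$ with $h(0)=0$, $Dh(0)=0$ and $\|Dh\|,\|D^2h\|\le C$, whose graph coincides with $\mathcal M$ in $B(0,1/10)$.*

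*Proof.* Reach at least one implies $\|\mathrm P_{N_x}-\mathrm P_{N_y}\|\le\|x-y\|$ (Boissonnat et al., 2019). For $x,y\in\mathcal M\cap B(0,1/4)$, it follows that $\|\mathrm P_{N_0}(y-x)\|\le\frac12\|y-x\|$. This part of $\mathcal M$ is therefore the graph of a smooth 1-Lipschitz map $h$ on an open set. That set contains $\{\|s\|<1/5\}$ by connectedness, because points of $\mathcal M$ of norm $1/4$ have $\|s\|>1/5$.

At a point $x$ of the graph, $\mathrm P_{N_x}(0,D^2h[u,u])$ is the second fundamental form evaluated on $(u,Dh\,u)$. Hence $\frac34\|D^2h[u,u]\|\le2\|u\|^2$. Finally, multiply $h$ by a fixed radial cutoff that equals one for $\|s\|\le1/10$ and zero for $\|s\|\ge1/6$. □

## B PROOFS OF THE UPPER BOUNDS

### B.1 Proof of Theorem 4.1

*Descent.* We claim that $\delta_R(x)\le2\tau$ throughout the run. This holds initially by Lemma A.1(i), and a halving preserves it by (2). At a step from $x$ to $x'$, Lemma A.1 gives
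$$\Phi(x)-\Phi(x')\ge\delta_S(x)\ge\tau/2\ge\delta_R(x)/4,\qquad2\|\eta\|^2\le\delta_S(x)\le\delta_R(x).\tag{5}$$
Apply the exchanged form of Lemma A.2 to $R$ and a minimizer of $G_{R,x}$. This gives $\delta_R(x')\le(4+\frac{17}2)\delta_R(x)\le32\tau$. Since also $\delta_R(x')\le1/2$, the claim follows.

The output is therefore $\varepsilon$-critical by Lemma A.1(iii), and (5) gives $K\le52\varepsilon^{-2}$.

*Volume.* Consider two consecutive probes, with sets $\Lambda$ and $\Lambda'$ and with $k$ steps between them. Let $G$ and $\tau$ be the model gap and the level that define $\Lambda$.

If $k=0$, then $\Lambda'\subseteq\Lambda$. If in addition the first probe did not halve $\tau$, then the added point raises the model gap at the centroid $\lambda$ to $G_{R,x}(\lambda)>\tau$. The convex set $\Lambda'$ then misses the centroid. By Grünbaum (1960), each side of a hyperplane through the centroid holds at least a fraction $1/e$ of the volume. Hence $\operatorname{vol}\Lambda'\le(1-1/e)\operatorname{vol}\Lambda$.

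Now let $k\ge1$. For a step taken at level $\tilde\tau$, Lemma A.1(iv) and (5) give
$$\Phi(x)-\Phi(x')+17\|\eta\|^2\le12\delta_R(x)\le24\tilde\tau.$$
Suppose that after this step a multiplier of norm at most 4 has model gap at most $\theta$ times the new level, where $\theta\ge1$. Apply Lemma A.2 to the enlarged model. Before the step, the preimage of that multiplier under $Q$ had model gap at most $(64\theta+24)\tilde\tau\le88\theta\tilde\tau$. By induction and Lemma A.1(ii), an isometric copy of $\Lambda'$ lies in $\{G\le88^k\tau\}$.

A minimizer $\lambda_0$ of $G$ has $G(\lambda_0)<\tau/2$. Convexity therefore gives $\{G\le\theta\tau\}\subseteq\lambda_0+2\theta(\Lambda-\lambda_0)$ for $\theta\ge1$. Hence $\operatorname{vol}\Lambda'\le176^{kp}\operatorname{vol}\Lambda$.

*Counting.* Every $\Lambda$ lies in a ball of radius 4. Since $\nabla G$ is $\frac14$-Lipschitz, $\Lambda$ also contains the ball of radius $2\sqrt\tau\ge\varepsilon/3$ about $\lambda_0$. So the factor $1-1/e$ occurs at most $Cp(K+\log\varepsilon^{-1})$ times.

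Every other probe halves $\tau$ or is followed by a step. There are at most $4K+\log_2(26/\varepsilon^2)$ halvings and $K$ steps. The values of $R$ at the iterates take $K+1$ further calls. □

### B.2 Proof of Theorem 4.2

We may assume that there are infinitely many steps. Put $\delta_t=\delta_R(x^t)$, $\Phi_*=\lim\Phi(x^t)$ and $r_t=\Phi(x^t)-\Phi_*$. Let $z_t=(x^t,\hat\eta_t)$, where $\hat\eta_t$ is the exact step. By (5), $r_t-r_{t+1}\ge\delta_t/4$. Hence $\hat\eta_t\to0$, and $\Phi_0=\Phi_*$ on the cluster set of $(z_t)$. Smoothness of $F$ and Lemma A.1(i) give $\Phi_0(z_t)\ge\Phi(x^t)-3\delta_t$.

An optimal multiplier $\lambda$ has norm at most 4, and $\|\zeta+\lambda\|\le5\|\hat\eta_t\|$ for some $\zeta\in\partial\Phi(x^t+\hat\eta_t)$. The vector $(\lambda-A_\lambda\hat\eta_t,\lambda)$ is normal to $T\mathcal M$ at $z_t$. Adding $(\zeta,\zeta)$ gives $\operatorname{dist}(0,\partial\Phi_0(z_t))\le8\sqrt{\delta_t}$, which is the relative-error estimate of Zhang (2026).

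By Bolte et al. (2014, Lemma 6), a single concave desingularizer $\psi$ works near the whole cluster set. For large $t$ there are two cases.

- If $r_t\le6\delta_t$, then $\sqrt{r_t}-\sqrt{r_{t+1}}\ge\sqrt{\delta_t}/20$.
- Otherwise $\Phi_0(z_t)-\Phi_*>r_t/2$. The KL inequality gives $\psi'(r_t/2)\ge1/(8\sqrt{\delta_t})$, so $\psi(r_t/2)-\psi(r_{t+1}/2)\ge\sqrt{\delta_t}/64$.

Summation gives $\sum_t\sqrt{\delta_t}<\infty$, and (5) gives finite length. Every step before termination has $\delta_t\ge\varepsilon^2/52$, so $K=O(\varepsilon^{-1})$.

With exponent $1/2$, both cases give $r_t=O(\delta_t)$. Then $r_t$ and $\delta_t\le4r_t$ decay geometrically, so $K=O(\log\varepsilon^{-1})$. Theorem 4.1 completes the proof. □

### B.3 The upper bound in Corollary 4.4

For $p\le\varepsilon^{-1}$, use Theorem 4.1. For larger $p$, we check that the known $O(\varepsilon^{-3})$ method meets the descent requirement.

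Consider a convex function with an $L$-Lipschitz gradient and a minimizer of norm at most $D$. Lan et al. (2026) find a point of gradient norm at most $\Delta$ with $O(1+\sqrt{LD/\Delta})$ gradient evaluations. Apply this to $G_{R,x}$ with $\Delta=\varepsilon^2/130$. After $O(\varepsilon^{-1})$ calls we have a multiplier $\lambda$ whose maximizer $w$ satisfies $\|\mathrm P_{N_x}w\|\le\Delta$. The optimality of $w$ gives $\|\lambda\|\le2+4\Delta\le3$.

If $G_{R,x}(\lambda)\le10\Delta$, then $x$ is $\varepsilon$-critical. Otherwise $\ell_{R,x}(\mathrm P_{T_x}w)\ge G_{R,x}(\lambda)-5\Delta>5\Delta$. The step $\mathrm P_{T_x}w$ then lowers $\Phi$ by at least $5\Delta$, which can happen only $O(\varepsilon^{-2})$ times. □

### B.4 Proof of Proposition 4.6

Put $\mu=\varepsilon^2/52$, $\xi=(x-\operatorname{prox}_{\mu R}(x))/\mu$ and $u=\mathrm P_{T_x}(\nabla F(x)+\xi)$. Since $R$ is 1-Lipschitz, $R(x+w)\ge R(x)-\mu+\langle\xi,w\rangle$ for all $w$. Hence $\ell_{R,x}(\eta)\le\mu-\langle u,\eta\rangle-2\|\eta\|^2$ on $T_x$.

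If $\|u\|^2\le16\mu$, then $\delta_R(x)\le3\mu$ and $x$ is $\varepsilon$-critical. Otherwise Lemma A.1(iv) gives $\Phi(\operatorname{Exp}_x(u/4))-\Phi(x)\ge\frac5{32}\|u\|^2-\mu>\mu$. Move to that point and repeat. □

## C A CHAIN THAT REUSES ITS NORMAL COORDINATES

### C.1 Stage budgets

Fix integers $m,T\ge1$ and put $L=4mT$. Split $\{1,\dots,L\}$ into consecutive blocks $B_1,\dots,B_T$ of length $4m$.

Let $\varphi(t)$ equal $1$ for $t\le0$, $(1-t^2)^2$ on $[0,1]$, and $0$ for $t\ge1$. Its derivative is nonpositive and 8-Lipschitz. Moreover,
$$|\varphi'(t)|\le4|t|,\qquad\varphi'^2\le16\varphi,\qquad\varphi'(t)^2=16t^2\varphi(t)\ \text{ for }t\ge0.$$
Fix a smooth nonincreasing function $\gamma$ that equals $1/6$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $a\in\mathbb R^L$, define
$$D_j(a):=\frac1m\sum_{i\le4mj}\varphi(a_i),\qquad\omega_j(a):=\gamma(D_{j-1}(a))-\gamma(D_j(a))\ge0.$$
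Here $D_j$ measures the unfinished work in the first $j$ blocks, and $\omega_j$ is the *budget* of block $j$. The budgets sum to at most $1/6$, with equality if $D_T\ge2$.

Let $j^*$ be the first $j$ with $D_j\ge2$, or $T$ if there is none. Then $D_{j^*}\le6$, and $\omega_j=0$ for $j>j^*$.

**Lemma C.1.** *There is an absolute constant $C_0$ such that, for all $a,u\in\mathbb R^L$,*
$$\|\omega'(a)u\|_1\le\frac{C_0}m\sum_i|\varphi'(a_i)u_i|,\qquad\|\omega(a+u)+\omega(a-u)-2\omega(a)\|_1\le\frac{C_0}m\|u\|^2.$$

*Proof.* For a sequence $q=(q_j)$, put $|q|_V=|q_0|+\sum_j|q_j-q_{j-1}|$. Products satisfy $|q\tilde q|_V\le2|q|_V|\tilde q|_V$. Since $D_j$ is monotone in $j$, we have $|\gamma'(D)|_V,|\gamma''(D)|_V\le C$.

Let dots denote derivatives in the direction $u$. Then $\|\dot\omega\|_1\le|\gamma'(D)\dot D|_V\le C|\dot D|_V$, which is the first claim.

Along a line, $\dot\omega$ is Lipschitz, and almost everywhere $\|\ddot\omega\|_1\le|\gamma''(D)\dot D^2+\gamma'(D)\ddot D|_V$. This sequence vanishes once $D_j\ge2$, so we may restrict it to $j\le j^*$. On that range, $|\ddot D|_V\le8\|u\|^2/m$, and Cauchy–Schwarz gives $|\dot D|_V\le4\sqrt{6/m}\,\|u\|$. Integrating twice proves the second claim. □

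### C.2 The chain function

Call the first $m$ indices of each block *decoys*, and its last index the *terminal*. Each decoy $i$ carries a signed coordinate vector $e_i\in\mathbb R^m$, and the decoys of one block use distinct coordinates. Set $e_i=0$ for all other indices.

For $\beta\in\mathbb R^m$ and $\omega\ge0$, let $\Psi(a,\beta,\omega)$ be the value of the linear program
$$\begin{aligned}
\min_{v\ge0,\ t\ge0}\quad&2\Big\|\beta-\sum_iv_ie_i\Big\|_1-\sum_iv_i+3t\\
\text{subject to}\quad&v_i+3\sum_{l>i}v_l\le a_i+t\quad(1\le i\le L),\\
&\sum_{i\in B_j}v_i\le\omega_j\quad(1\le j\le T),
\end{aligned}\tag{6}$$
where $v$ is supported on the decoys and terminals. We refer to $v_i$ as *mass* and to the first family of constraints as *rows*. Removing mass preserves feasibility and raises the cost by at most 3 per unit.

It follows that $\Psi$ is convex and nonincreasing in $a$. It is also 1-Lipschitz for the norm $3\|a\|_\infty+2\|\beta\|_1+3\|\omega\|_1$. Writing $a_-$ for the negative part of $a$, define
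$$W(a):=D_T(a)+\frac{\|a_-\|^2}m,\qquad f(a,\beta):=\Psi(a,\beta,\omega(a))+3C_0D_T(a)+W(a).$$

**Lemma C.2 (Regularity).**

*(i) The function $f+\frac Cm\|a\|^2$ is convex.*

*(ii) The function $f-\frac1m\|a_-\|^2$ is at least $-1/6$. It is $(3+C\sqrt{T/m})$-Lipschitz in $a$ and $2\sqrt m$-Lipschitz in $\beta$. Also, $f(0,0)\le CT$.*

*(iii) Where $a_i>1$, the function $f$ is locally independent of $a_i$.*

*Items (i) and (ii) remain true if some of the $a_i$ and $v_i$ are fixed at zero.*

*Proof.* Replacing $\omega(a)$ by the average of $\omega(a\pm u)$ changes $\Psi$ by at most $C\|u\|^2/m$. Together with the convexity of $\Psi$ and the smoothness of $\varphi$, this gives midpoint convexity in (i). Item (ii) follows from the Lipschitz bound on $\Psi$ and Lemma C.1. For (iii), note that $\varphi$ vanishes near $a_i$ and that the left side of every row is at most $1/2$. Fixing variables at zero affects none of these arguments. □

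**Lemma C.3 (Slope).** *If $D_T(a)\ge2$ and $\|\beta\|_1\le1/30$, then $f(\cdot,\beta)$ has directional derivative at most $-1/(15\sqrt m)$ at $a$ in some unit direction.*

*Proof.* Consider directions $u\ge0$. By Lemma C.1, the derivative of $3C_0D_T$ offsets any increase of $\Psi$ caused by the change of budgets. The derivative of $f$ is therefore at most $\langle\nabla W,u\rangle$ plus the derivative of $\Psi$ with $\omega$ frozen. Both terms are nonpositive.

If $\|\nabla W\|\ge1/(15\sqrt m)$, take $u$ along $-\nabla W$. Otherwise $\sum_i\big(\varphi'(a_i)^2+4(a_i)_-^2\big)\le m/225$, and hence
$$\#\{i:a_i\le-\tfrac1{30}\}\le m,\qquad\sum_{a_i\ge1/30}\varphi(a_i)\le\frac m4.\tag{7}$$
Let
$$I=\{i\le4mj^*:a_i\le\tfrac12\}\cup\{i:a_i\le-\tfrac1{30}\}.$$
Since $D_{j^*}\le6$ and $\varphi(1/2)=9/16$, we have $|I|\le12m$. It suffices to show that $\Psi$, with $\omega$ frozen, decreases at rate at least $1/3$ along $\mathbf 1_I$.

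Let $(v,t)$ solve (6). Every tight row $i\le4mj^*$ has $a_i\le1/2$, so it belongs to $I$.

*Case 1: $t\ge1/30$.* A tight row $i>4mj^*$ has $a_i=-t$, so it also belongs to $I$. For small $\theta>0$, the pair $(v,t-\theta)$ is then feasible at $a+\theta\mathbf 1_I$. The cost falls by $3\theta$.

*Case 2: $t<1/30$.* Let $k$ be the first index with $a_k<1/30$. It exists by (7), because $D_T\ge2$. Row $k$ gives $V:=\sum_{i\ge k}v_i<2/30$. By (7), the blocks before the one containing $k$ have zero budget. So every $i<k$ with $v_i>0$ is a decoy of the block containing $k$.

Each such $i$ satisfies $v_i\le\langle e_i,\beta-\sum_{l\ge k}v_le_l\rangle$, since otherwise reducing $v_i$ would lower the cost. These decoys use distinct coordinates, so $\sum_{i<k}v_i\le\|\beta\|_1+V$. The total mass is thus less than $5/30=\sum_j\omega_j$, and some block $j\le j^*$ has unused budget. For small $\theta>0$, adding $\theta/3$ to its terminal is feasible at $a+\theta\mathbf 1_I$. The cost falls by $\theta/3$. □

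## D PROOF OF THEOREM 4.3

### D.1 The instance

Translate $x^0$ to $0$, write $w=(s,b)\in T_0\times N_0$, and take $h$ from Lemma A.3. We choose three absolute constants in order: $r$ small, $\rho$ large, and then $\kappa$ small. The constants $C$ below do not depend on them. Set
$$\sigma=200\rho\varepsilon,\qquad T=\lfloor\kappa^2/\sigma^2\rfloor,\qquad m=\min\{p,\lfloor\kappa/\sigma\rfloor\},$$
and choose $\varepsilon_0$ so that $\sigma\le\kappa$. Then $mT\ge c\,p_\varepsilon\varepsilon^{-2}$ and $12m^2T<\dim\mathcal M$.

Fix a linear isometric embedding $E:\mathbb R^m\to N_0$. The adversary will choose the vectors $e_i$ and a map $U:\mathbb R^L\to T_0$ with orthonormal columns $u_i$. Define
$$a(w)=\frac{\sqrt m}\sigma U^\top s,\qquad\beta(w)=\frac{\sqrt m}\sigma E^\top(b-h(s)),\qquad\phi(w)=\frac{\sigma^2}\rho f(a(w),\beta(w)).$$
Write $\phi(s,b)=\tilde f(s,b-h(s))$. By Lemma C.2:

- $\tilde f+\frac C\rho\|s\|^2$ is convex;
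- $\tilde f$ is $2\kappa$-Lipschitz in its second argument;
- $\tilde f-\frac1\rho\|(U^\top s)_-\|^2$ is $C\kappa$-Lipschitz and at least $-\kappa^2$, and $\tilde f(0,0)\le C\kappa^2$.

The first two facts and $\|D^2h\|\le C$ show that $\phi+(C/\rho+C\kappa)\|w\|^2$ is convex. Hence $R_0:=\phi+\frac12\|w\|^2$ is $\frac12$-strongly convex. By the third fact, $R_0$ is 2-Lipschitz on the unit ball. Put
$$R(y):=\min_w\{\tfrac12R_0(w)+\|y-w\|\},\qquad F(y):=-\tfrac14\|y\|^2+\tfrac14(\|y\|-r)_+^2 .$$
Then $R$ is convex and 1-Lipschitz, and $-2\nabla F$ is the projection onto the closed ball of radius $r$. On the unit ball, $R=R_0/2$, and therefore
$$2\Phi(y)=\phi(y)+\tfrac12(\|y\|-r)_+^2.\tag{8}$$
Outside the unit ball, convexity gives $R(y)\ge\|y\|/5$, while $F(y)\ge-r\|y\|/2$. So $\Phi\ge1/10$ there. The initial gap is at most $C\kappa^2$, and Assumption 2.1 holds.

**Lemma D.1 (No early critical point).** *Let $x\in\mathcal M$ be orthogonal to the last $3m$ columns of $U$, with $\Phi(x)\le\Phi(0)+\kappa^2$. Then $x$ is not $\varepsilon$-critical.*

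*Proof.* The bounds above and (8) give $\|x\|\le2r$. Thus $x=(\bar s,h(\bar s))$, and $A:=Dh(\bar s)$ has norm at most one. They also give $\|(U^\top\bar s)_-\|\le C\kappa\sqrt\rho$.

Suppose that $\Theta(x,\eta)\le\varepsilon$, and write $y=x+\eta=(s,b)$. Since $\eta$ is tangent, $\|b-h(s)\|\le C\varepsilon^2$. Using $\varphi(t)\ge1-2t^2$, we get
$$\|\beta(y)\|_1\le Cm\varepsilon^2/\sigma\le C\kappa\le\tfrac1{30},\qquad D_T(a(y))\ge3-2\varepsilon^2/\sigma^2\ge2.$$

By (8) and the chain rule, every element of $2\nabla F(y)+2\partial R(y)$ has the form
$$\nu y+(g-Dh(s)^\top\lambda,\ \lambda),\qquad(g,\lambda)\in\partial\tilde f(s,b-h(s)),$$
where $\nu=0$ if $\|y\|\le r$. Here $\|\lambda\|\le2\kappa$, and Lemma C.3 gives $\|g\|\ge\sigma/(15\rho)>13\varepsilon$.

The map $(s',b')\mapsto s'+A^\top b'$ has norm at most 2 and annihilates $N_x$. Put $\tilde s=s+A^\top b$. Criticality implies that some such $g$ satisfies
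$$\|g+\nu\tilde s\|\le4\varepsilon+C\kappa\varepsilon\le5\varepsilon.\tag{9}$$
This is impossible if $\nu=0$, so $r<\|y\|\le3r$. Then $\|b\|\le C(r^2+\varepsilon^2)\le r/10$ and $\|\tilde s\|\ge4r/5$.

By Lemma C.2(iii), $g$ lies in $\mathcal U:=\operatorname{span}\{u_i:a_i(y)\le1\}$. Moreover,
$$\|\mathrm P_{\mathcal U}s\|^2\le\sigma^2L/m+\|(U^\top s)_-\|^2\le C\rho\kappa^2 .$$
Hence $\|\mathrm P_{\mathcal U}\tilde s\|\le C\kappa\sqrt\rho+r/10\le\|\tilde s\|/2$. So $g$ makes an angle of at least $\pi/3$ with the line spanned by $\tilde s$. This gives $\|g+\nu\tilde s\|\ge\|g\|/2$, contradicting (9). □

### D.2 The adversary

Tangent directions are hidden by orthogonality, as in Carmon et al. (2020). Each call fixes one signed normal coordinate, as in the cube construction of Nemirovski & Yudin (1983).

For a call $(z,\alpha)$, let $H(t)=t/\alpha$ for $t<\alpha^2$ and $H(t)=2\sqrt t-\alpha$ for $t\ge\alpha^2$. The function $H$ is concave and nondecreasing, while $H(\|\cdot\|^2)$ is convex. Put
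$$J(w):=R_0(w)+H(\|w-z\|^2).$$
The minimizer $w^*$ of $J$ and the value $J(w^*)$ determine the reply. Indeed, $y$ is the point of the segment $[z,w^*]$ at distance $\min\{\alpha,\|w^*-z\|\}$ from $z$, and $R(y)=\frac12R_0(w^*)+\|y-w^*\|$.

The first $mT$ calls are assigned to the $mT$ decoys in increasing order. At each call the adversary records a point $w^*=(s^*,b^*)$. Every new column of $U$ obeys the following rule.

> **Rule.** The column is orthogonal to the earlier columns, to all queries received so far, and to all recorded points. It also lies in $\ker E^\top Dh(s^*)$ for every recorded point.

Consider the call $(z,\alpha)$ assigned to the decoy $k\in B_j$. First choose any missing columns $u_i$ with $i<k$. Let $\mathcal C$ be the set of signed coordinate vectors whose coordinate is not yet used in $B_j$. For $e\in\mathcal C$, let $f^e(a_1,\dots,a_k,\beta)$ be the function $f$ with $e_k=e$ and with $a_i=v_i=0$ for $i>k$. It does not depend on later choices.

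*Choice of $u_k$.* To control the effect of curvature, first treat the new direction as an extra variable $\theta$ on which $h$ does not depend. Define
$$\tilde J^e(w,\theta):=\frac{\sigma^2}\rho f^e\Big(a_{<k}(w),\frac{\sqrt m}\sigma\theta,\beta(w)\Big)+\frac{\|w\|^2+\theta^2}2+H(\|w-z\|^2+\theta^2).$$
This function is $\frac12$-strongly convex. Let $(w^e,\theta^e)$ be its minimizer, with $w^e=(s^e,b^e)$. Choose $u_k$ according to the Rule, and so that $u_k\perp w^e$ and $E^\top Dh(s^e)u_k=0$ for all $e\in\mathcal C$.

*Choice of $e_k$.* Define
$$J^e(w):=\frac{\sigma^2}\rho f^e(a_{\le k}(w),\beta(w))+\frac{\|w\|^2}2+H(\|w-z\|^2).$$
Let $(e_k,w^*)$ minimize $J^e(w)$ jointly over $e\in\mathcal C$ and $w\in\mathbb R^d$, with value $J^*$. Record $w^*$, and give the reply determined by $w^*$ and $J^*$.

**Lemma D.2.** *With $\theta^*=\langle u_k,w^*\rangle$, we have $\|E^\top Dh(s^*)u_k\|\le C|\theta^*|$.*

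*Proof.* Let $e=e_k$. For $w\perp u_k$, the expressions $J^e(w+\theta u_k)$ and $\tilde J^e(w,\theta)$ differ only in the argument of $h$. Since $E^\top Dh(s^e)u_k=0$, their difference is at most $C\kappa|\theta|(\|w-w^e\|+|\theta|)$ in absolute value.

Write $w^*=\bar w+\theta^*u_k$. Strong convexity of $\tilde J^e$ and the inequality $J^e(w^*)\le J^e(w^e+\theta^eu_k)$ give
$$\|\bar w-w^e\|^2+(\theta^*-\theta^e)^2\le C\kappa\big(|\theta^*|\|\bar w-w^e\|+(\theta^*)^2+(\theta^e)^2\big).$$
Now use $(\theta^e)^2\le2(\theta^*)^2+2(\theta^*-\theta^e)^2$. For small $\kappa$, this yields $\|\bar w-w^e\|\le|\theta^*|$. Hence $\|s^*-s^e\|\le2|\theta^*|$, and the claim follows from $\|D^2h\|\le C$. □

The next proof uses the sampling idea of Maurey (Pisier, 1981). Its randomness serves only to compare function values.

**Lemma D.3 (Consistency).** *For all later choices that obey the Rule, $w^*$ minimizes $J$ and $J(w^*)=J^*$.*

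*Proof.* The Rule gives $a_i(w^*)=0$ for $i>k$, so $J(w^*)\le J^*$. We show that
$$J(w)\ge J^*-C\|w-w^*\|^2\quad\text{for }w\text{ near }w^*.\tag{10}$$
Since $J$ is convex, this proves the lemma.

Write $a=a(w)$ and $\beta=\beta(w)$. At least $3m$ indices of $B_j$ follow $k$, so $D_j(a(w^*))\ge3$. We may therefore assume $D_j(a)\ge2$, and then all blocks after $B_j$ have zero budget. Let $(v,t)$ solve (6) at $(a,\beta,\omega(a))$.

*Step 1: remove the slack.* Reduce both $t$ and the mass on the indices $i\ge k$ by the smaller of these two amounts. The cost does not increase, and the budgets and the rows $i\le k$ still hold. Keep the notation $(v,t)$, and put $V=\sum_{i\ge k}v_i$. Now either $V=0$, or $t=0$ and $a_k\ge3V-2v_k\ge V$.

Define $a'$ by $a'_i=a_i$ for $i<k$, $a'_k=V$, and $a'_i=0$ for $i>k$. Each $a'_i$ lies between $0$ and $a_i$, and
$$\|a\|^2-\|a'\|^2\ge(3V-2v_k)^2-V^2=4(V-v_k)(2V-v_k)\ge2(V^2-v_k^2).\tag{11}$$

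*Step 2: round to one decoy.* Put $\bar e=\sum_{i\ge k}v_ie_i$. Every vector with positive weight in this sum lies in $\mathcal C\cup\{0\}$, and $\mathcal C=-\mathcal C$. So there is a random $e\in\mathcal C$ with $V\,\mathbb Ee=\bar e$. Since $e_k$ is orthogonal to the other vectors of its block,
$$\mathbb E\|Ve-\bar e\|^2=V^2-\|\bar e\|^2\le V^2-v_k^2.\tag{12}$$
Define $w'=(s',b')$ and $\Gamma\ge0$ by
$$s'=s+\frac\sigma{\sqrt m}U(a'-a),\qquad b'=b+\frac\sigma{\sqrt m}E(Ve-\bar e),\qquad\Gamma=\frac{\sigma^2}m\big(\|a\|^2-\|a'\|^2\big).$$
The query $z$ is orthogonal to $u_i$ for $i\ge k$. Hence (11) and (12) give
$$\mathbb E\|w'\|^2\le\|w\|^2-\Gamma/2,\qquad\mathbb E\|w'-z\|^2\le\|w-z\|^2.\tag{13}$$

Move the whole mass $V$ to the index $k$, with direction $e$. We have $\omega(a')=\omega(a)$, because the earlier blocks are unchanged and $D_j\ge2$ at both points. The rows $i<k$ are unchanged, and row $k$ reads $V\le V+t$. So the new masses are feasible in the program defining $f^e(a'_{\le k},\beta+Ve-\bar e)$, at the same cost.

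Also $\|a'_-\|\le\|a_-\|$, and $|\varphi'(t)|\le4|t|$ gives $\varphi(a'_i)-\varphi(a_i)\le2(a_i^2-a_i'^2)$. Therefore
$$\frac{\sigma^2}\rho f^e(a'_{\le k},\beta(w'))\le\phi(w)+\frac C\rho\Gamma+2\kappa\|E^\top(h(s')-h(s))\|.\tag{14}$$

*Step 3: bound the curvature term.* Let $\theta=\langle u_k,s\rangle$ and $\theta'=\langle u_k,s'\rangle$. Since each $a'_i$ lies between $0$ and $a_i$, we have $\|s'-s\|^2\le\Gamma$ and $|\theta||\theta-\theta'|\le\Gamma$. The Rule gives $E^\top Dh(s^*)u_i=0$ for $i>k$. By Lemma D.2 and $|\theta^*|\le|\theta|+\|w-w^*\|$,
$$\begin{aligned}
\|E^\top(h(s')-h(s))\|&\le C|\theta^*||\theta-\theta'|+C\big(\|s-s^*\|+\|s'-s\|\big)\|s'-s\|\\
&\le C\big(\Gamma+\|w-w^*\|^2\big).
\end{aligned}$$

Combine this with (13), (14) and Jensen's inequality for $H$. The joint minimality of $(e_k,w^*)$ gives
$$J^*\le\mathbb E\,J^e(w')\le J(w)+\Big(\frac C\rho+C\kappa-\frac14\Big)\Gamma+C\|w-w^*\|^2.$$
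The coefficient of $\Gamma$ is negative by the choice of $\rho$ and $\kappa$. This proves (10). □

### D.3 Completion of the proof

Run the algorithm against the adversary for $mT$ calls, adding dummy calls if it stops sooner. Then choose the last $3m$ columns of $U$ according to the Rule, and orthogonal to the output if there is one. Each column is subject to at most
$$L+(m+2)mT+2m(m+1)+1\le12m^2T<\dim\mathcal M$$
linear conditions, so all the choices are possible.

By Lemma D.3, every reply is the true reply for the resulting $R$. If the algorithm stops within $mT$ calls, then its output and all its queries are orthogonal to the last $3m$ columns. By Lemma D.1, none of them is an $\varepsilon$-critical point with $\Phi\le\Phi(x^0)+\kappa^2$. Since $mT\ge c\,p_\varepsilon\varepsilon^{-2}$, this proves Theorem 4.3 and the lower bound in Corollary 4.4. □
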